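# Parametric Rate Estimation of a Nonparametric Risk Premium with Linear Growth in the GARCH(1,1)-in-Mean Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the GARCH(1,1)-in-mean model whose risk premium is an unknown function of the conditional variance. The function has Hölder smoothness $s>1$ and a slope bounded away from zero at high variances. The process is stationary and locally invertible, and the errors are i.i.d. with a positive continuous density and an exponential moment. Given $s$ and bounds on the parameter space, we estimate the whole function at rate $n^{-1/2}$, uniformly on compact subsets of the interior of the support of the variance, and efficiently when the errors are Gaussian. We also estimate the regression on the infinite past with error $n^{-s+o(1)}$. This exponent is optimal, and it is that of regression without noise.

## 1 Introduction

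The regression of a time series on its infinite past can be estimated under very weak assumptions, but only slowly. Ornstein (1978), Algoet (1992) and Morvai et al. (1996) constructed consistent estimators for stationary ergodic data. Linton and Sancetta (2009) proposed a kernel estimator, and Hong and Linton (2016) obtained logarithmic rates for estimators of that type. Linton and Sancetta asked whether restricted classes of regression functions admit algebraic rates. One of their reasons for studying the problem was a particular class, the semiparametric risk premium model of Linton and Perron (2003). With GARCH(1,1) volatility the model is

$$X_t=\mu(h_t)+e_t,\qquad e_t=\sqrt{h_t}\,\varepsilon_t,\qquad h_{t+1}=\omega+\alpha e_t^2+\beta h_t, \tag{1}$$

where the $\varepsilon_t$ are i.i.d. and $\mu$ is unknown. Merton (1973) predicts that $\mu$ is linear, and a linear $\mu$ gives a version of the parametric model of Engle et al. (1987). The difficulty is circularity: the regressor $h_t$ is computed from past residuals, and the residuals require $\mu$.

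One would expect that a function of smoothness $s$ can at best be estimated at the rate $n^{-s/(2s+1)}$ of Stone (1982). We show that this is false for (1) when $\mu$ grows linearly, as Merton's relation does. We assume $s>1$, a slope bounded away from zero at high variances, stationarity, local invertibility, and errors with a positive continuous density and an exponential moment. On bounded sets $\mu$ may have any smooth shape and need not be monotone. There are three findings.

First, $\mu$ can be estimated at rate $n^{-1/2}$, uniformly on compact subsets of the interior of the support of $h_t$. The limit is a Gaussian process of rank two. With Gaussian errors, nothing is lost relative to knowing $\mu$ up to an affine change of its argument.

Second, the regression on the infinite past and the coefficient $\beta$ can be estimated with error $n^{-s+o(1)}$. For the regression, no estimator improves on the exponent $s$.

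Third, the slope condition cannot simply be removed. At a flat premium with Gaussian errors, Stone's rate is again a lower bound.

The closest work is Conrad and Mammen (2008). They develop a theory for iterated kernel smoothing in models such as (1), assuming that the latent regressor can be estimated consistently. Christensen et al. (2012) avoid the circularity by letting lagged returns, instead of residuals, drive the variance. Even the parametric theory is delicate. Conrad and Mammen (2016) do not cover all the standard mean functions, and Hafner and Kyriakopoulou (2021) describe the theory for a premium linear in the variance as incomplete. We need no preliminary estimator and do not alter the model.

The source of the fast rates is the feedback from $\mu$ to the fitted variance. At high volatility, an error in the fitted mean is multiplied at each step by a factor of order $\sqrt{h_t}$. Amplification by any fixed power of $n$ then has probability $n^{-o(1)}$. So the sample contains $n^{1-o(1)}$ episodes, each of which tests a candidate model almost without noise. To exploit this without knowing where the candidate is wrong, we use a reflection argument. Changing the sign of $e_t$ leaves the true $h_{t+1}$ unchanged, but it changes the fitted value by an amount proportional to the error in the fitted mean.

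Several ingredients are borrowed. That sensitive dependence can make parameters unusually easy to estimate is familiar from chaotic systems (Berliner, 1991). Restricting a search to empirically invertible recursions is an idea of Wintenberger (2013). We also use the counting argument of Pliss (1972) and the bound of Blumer et al. (1987) for hypotheses that make no errors on the sample.

## 2 The Estimator

Fix $s>1$ and $K>2$, and let $j_s=\lceil s\rceil-1$. The parameter space $\mathcal P$ consists of all $\vartheta=(\omega,\alpha,\beta,\mu)$ such that:

- $\omega,\alpha\in[1/K,K]$ and $\beta\in[1/K,1-1/K]$;
- $\mu:[0,\infty)\to\mathbb R$ has $|\mu(0)|\le K$ and derivatives of orders $1,\dots,j_s$ bounded by $K$, and $\mu^{(j_s)}$ is Hölder of order $s-j_s$ with constant $K$;
- $\mu'\ge 1/K$ on $[K,\infty)$.

A premium that eventually decreases is handled by changing the sign of the data. We observe $X_1,\dots,X_n$. Put

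$$L=\log n,\qquad \ell=\lceil L^4\rceil,\qquad V=L^2,\qquad U=\exp(L^{1/2}),\qquad W=\exp(L^{2/3}).$$

Choose a resolution $m$ with $n^{1/(2s)}\le m\le n/W^3$, and let $\delta=m^{-s}$. Call two parameters *$\delta$-close* if their first three coordinates differ by at most $\delta$ and their functions differ by at most $\delta$ on $[0,2W]$. Apply the entropy bound of Kolmogorov and Tikhomirov (1959) on each unit interval. This gives a set $\mathcal N\subset\mathcal P$ that contains a $\delta$-close point to every element of $\mathcal P$ and satisfies

$$\log|\mathcal N|\le CWm. \tag{2}$$

A *run* of $\vartheta$ started at $t_0$ is a solution of

$$g_{u+1}=\omega+\alpha r_u^2+\beta g_u,\qquad r_u=X_u-\mu(g_u),\qquad u\ge t_0, \tag{3}$$

with $g_{t_0}$ in the grid $(1/K+\delta\mathbb Z)\cap[1/K,U]$. Its local sensitivity is measured by

$$\lambda_u=|\beta-2\alpha\mu'(g_u)r_u|+(1+|r_u|)/L .$$

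**Definition 1** A run started at $t_0$ is *stable at $t$* if $\ell\le t-t_0\le2\ell$ and

$$\max_{t_0\le u\le t}g_u\le U,\qquad \max_{t_0\le u<t}\frac{|r_u|}{\sqrt{g_u}}\le V,\qquad \prod_{i=u}^{v-1}\lambda_i\le Ue^{-(v-u)/L}\quad(t_0\le u\le v\le t).$$

It *breaks down at $t$* if it is stable at $t$ and, for some $v\in[t,t+L^{3/5}]$,

$$|r_v|>V\sqrt{g_v},\qquad \max_{t\le u\le v}g_u\le W,\qquad \prod_{u=t}^{v-1}(2+|r_u|)\le\frac1{\delta W^2}. \tag{4}$$

The parameter $\vartheta$ *covers $t$* if some run started at $t-2\ell$ is stable at $t$. Among such runs, the one with the smallest initial value is the *fitted run* for $t$.

Thus a breakdown is an implausibly large residual that arrives too early to be blamed on an error of size $\delta$. Stability at $t$ depends only on observations before $t$.

**First step.** Use the test dates $4j\ell$, for $j=1,\dots,N$, where $N=\lfloor n/(4\ell)\rfloor-1$. Discard every $\vartheta\in\mathcal N$ that has a run breaking down at a test date. Among the remaining elements, let $\tilde\vartheta=(\tilde\omega,\tilde\alpha,\tilde\beta,\tilde\mu)$ cover the largest number of test dates. The forecast is $\tilde X_{n+1}=\tilde\mu(g_{n+1})$, computed from the fitted run for $n+1$. Ties are broken by a fixed rule, and undefined quantities are given arbitrary values.

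**Second step.** The residuals cannot reveal the location and scale of the variance recursion. Indeed, if $g$ solves (3) for $\vartheta$ and $\phi_2>0$, then $\phi_1+\phi_2g$ solves it with the same residuals for

$$\vartheta^\phi=\Big(\phi_2\omega+(1-\beta)\phi_1,\ \phi_2\alpha,\ \beta,\ \mu\big((\cdot-\phi_1)/\phi_2\big)\Big). \tag{5}$$

We therefore estimate $\phi$ separately. Apply the first step to the first $n_1=\lfloor n/\log n\rfloor$ observations, with all its constants computed from $n_1$ and with

$$m=n_1^{k},\qquad k=\frac{s+1}{4s}\in\Big(\frac1{2s},\frac12\Big).$$

For each $t\in(n_1,n]$ covered by $\tilde\vartheta$, take $g_t$ and $r_t$ from the fitted run for $t$. Regress $\min(r_t^2,V^2g_t)$ on $(1,g_t)$ by least squares with weights $g_t^{-2}$, obtaining $\check\phi$. Repeat with weights $\max\{\check\phi_1+\check\phi_2g_t,\,1/(2K)\}^{-2}$, obtaining $\hat\phi$. The final estimator is

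$$(\hat\omega,\hat\alpha,\hat\beta,\hat\mu)=\tilde\vartheta^{\hat\phi}.$$

## 3 Main Results

The data are generated by (1) at $\vartheta_0=(\omega_0,\alpha_0,\beta_0,\mu_0)$. We impose three conditions.

**Condition 1** The $\varepsilon_t$ are i.i.d. with mean zero, variance one and a continuous, strictly positive density, and $E\exp(c|\varepsilon_0|)<\infty$ for some $c>0$. Moreover $E\log(\alpha_0\varepsilon_0^2+\beta_0)<0$, and $h_t$ is the stationary nonanticipative solution of (1).

**Condition 2** $\vartheta_0\in\mathcal P$.

The last condition is local invertibility in the sense of Chan and Tong (2010) and Sorokin (2011). It concerns only the true parameter and the true path.

**Condition 3** $E\log|\beta_0-2\alpha_0\mu_0'(h_0)e_0|<0$.

The support of $h_t$ is $[h_*,\infty)$, where $h_*=\omega_0/(1-\beta_0)$. Define

$$z_t=(1/h_t,\,1)^\top,\qquad \Sigma=Ez_0z_0^\top,\qquad \xi_n=(\xi_{n1},\xi_{n2})^\top=\Sigma^{-1}\frac1n\sum_{t=1}^nz_t(\varepsilon_t^2-1).$$

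The matrix $\Sigma$ is positive definite because $h_0$ is not constant. By the martingale central limit theorem, $\sqrt n\,\xi_n\Rightarrow N\big(0,(E\varepsilon_0^4-1)\Sigma^{-1}\big)$.

**Theorem 1** *Under Conditions 1, 2 and 3, for every compact interval $I\subset(h_*,\infty)$,*

$$\sup_{x\in I}\big|\hat\mu(x)-\mu_0(x)+\mu_0'(x)(\xi_{n1}+\xi_{n2}x)\big|=o_p(n^{-1/2}).$$

*Up to terms that are $o_p(n^{-1/2})$,*

$$\hat\omega-\omega_0=(1-\beta_0)\xi_{n1}+\omega_0\xi_{n2},\qquad \hat\alpha-\alpha_0=\alpha_0\xi_{n2},\qquad \hat\beta-\beta_0=0.$$

*If the errors are Gaussian, then $\hat\omega$, $\hat\alpha$ and $\hat\mu(x)$ attain the Hájek–Le Cam bound for regular estimators in the two-parameter submodel $\phi\mapsto\vartheta_0^\phi$.*

The conditional mean does not depend on $\phi$, and it can be estimated much faster. For $\eta>0$ let

$$\mathcal P_\eta=\{(\omega_0,\alpha_0,\beta_0,\mu)\in\mathcal P:\ \sup|\mu'-\mu_0'|\le\eta\}.$$

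**Theorem 2** *Assume Conditions 1, 2 and 3, and apply the first step to the whole sample with $m=n/W^3$. There is $\eta>0$ such that, uniformly over true parameters $(\omega_0,\alpha_0,\beta_0,\mu)\in\mathcal P_\eta$,*

$$\Pr\Big(|\tilde X_{n+1}-\mu(h_{n+1})|+|\tilde\beta-\beta_0|>n^{-s}\exp\{(3s+4)(\log n)^{2/3}\}\Big)\to0.$$

The target in Theorem 2 is indeed the regression on the infinite past.

**Corollary 1** *Under Conditions 1, 2 and 3, $h_t$ is almost surely a function of $X_{t-1},X_{t-2},\dots$. The conditional distribution of $X_t$ given these variables has mean $\mu_0(h_t)$ and variance $h_t$.*

We now give two lower bounds.

**Theorem 3** *(a) Assume Conditions 1, 2 and 3, and that $\vartheta_0$ also belongs to the parameter space defined by a smaller $K$. For every $\eta>0$ there is $c>0$ such that, for large $n$ and every statistic $T_n$,*

$$\sup_{\mathcal P_\eta}\Pr\big(|T_n-\mu(h_{n+1})|\ge cn^{-s}\big)\ge c.$$

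*(b) Assume Condition 1 with Gaussian errors. For Lebesgue almost every $x>h_*$ there are $c>0$ and compactly supported functions $\mu_n$ with the following properties. For large $n$, both $0$ and $\mu_n$ satisfy Condition 3 and all the requirements on $\mu$ in $\mathcal P$ except the lower bound on the slope. Moreover, for every statistic $T_n$,*

$$\max_{\mu\in\{0,\mu_n\}}\Pr{}_\mu\big(|T_n-\mu(x)|\ge cn^{-s/(2s+1)}\big)\ge c.$$

## 4 Discussion

### 4.1 Remarks on Conditions 2 and 3

Both conditions concern the multiplier $\beta_0-2\alpha_0\mu_0'(h_t)e_t$. Condition 3 makes it contract on average, so that the starting value of a run is forgotten. The slope bound in Condition 2 makes it large during volatile episodes, so that errors are exposed. The two are compatible. By Jensen's inequality, Condition 3 holds whenever $\alpha_0+\beta_0<1$ and

$$\beta_0^2+\frac{4\alpha_0^2\,\omega_0\sup|\mu_0'|^2}{1-\alpha_0-\beta_0}<1.$$

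In general the theorems do not require $X_t$ to have a finite mean.

### 4.2 Remarks on Parameter Selection

The procedure uses $s$ and $K$, but neither the error density nor the rate of contraction in Condition 3. The first step is a finite search over an exponentially large set, and we do not claim that it is practical. The informative episodes are also rare when $\alpha_0|\mu_0'|\sqrt{h_t}$ is typically small, as it is for daily returns. The rates are then unlikely to be visible at ordinary sample sizes. What the theorems determine is how much information the model contains asymptotically.

## 5 Concluding Remarks

Under Conditions 1 to 3, the risk premium function in (1) can be estimated at the parametric rate. The noise in returns affects only two coordinates, the location and scale of the variance. The conditional mean is learned essentially as fast as a smooth function observed without error.

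We have not analysed the iterative algorithm of Linton and Perron (2003), or the EGARCH version of the model. It would also be of interest to find the rates for premia that grow like $\sqrt h$, which lie between the cases in Theorems 1 and 3(b).

## A Appendix: Proof of Main Results

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on the candidate $\vartheta$. Fixed powers of $U$, $\ell$ and $(CV)^{L^{3/5}}$ are $W^{o(1)}$, and $W=n^{o(1)}$. Put

$$\mathcal G_t=\sigma(\varepsilon_u:u<t),\qquad \nu=\min(1,s-1),\qquad \rho=L^{-2/\nu},\qquad \Delta=\delta W^3,\qquad \tau=mW^2/n.$$

For a solution $g$ of (3), the error in the fitted mean is

$$q_u=\mu(g_u)-\mu_0(h_u),\qquad\text{so that}\qquad r_u=e_u-q_u.$$

The process $(h_t,e_t)$ is an ordinary GARCH(1,1), whose law does not involve $\mu_0$. Under Condition 1, $Eh_0^p<\infty$ for some $p>0$, and the chain $h_t$ is geometrically ergodic (Francq and Zakoïan, 2006). Hence $(h_t,\varepsilon_t)$ is geometrically $\beta$-mixing. A long string of small innovations shows that $\Pr(h_0<x)>0$ for every $x>h_*$.

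Every $\mu$ in $\mathcal P$ satisfies $y/K-C\le\mu(y)\le K(1+y)$. As $g_u,h_u\ge1/K$, it follows that

$$g_u\le C(h_u+|q_u|),\qquad h_u\le C(g_u+|q_u|). \tag{6}$$

With $K_1=2K(1+K^2)$, we also have

$$|\mu(y)-\mu(y')|\ge|y-y'|/(2K)\qquad\text{whenever }\max(y,y')\ge K_1. \tag{7}$$

We begin with a perturbation bound.

**Lemma 1** *Let $g$ and $\bar g$ solve (3) for $\delta$-close parameters $\vartheta,\bar\vartheta\in\mathcal P$, and let $d_u=\bar g_u-g_u$. If $1/K\le g_u\le W$, $|r_u|\le V\sqrt{g_u}$ and $|d_u|\le1$, then*

$$|d_{u+1}|\le\big\{|\beta-2\alpha\mu'(g_u)r_u|+C(1+|r_u|)|d_u|^\nu\big\}|d_u|+C\delta V^2g_u .$$

*The factor in braces is at most $C(2+|r_u|)$. It is at most $\lambda_u$ if $|d_u|\le\rho$.*

**Proof.** Replacing $\bar\vartheta$ by $\vartheta$ in the update of $\bar g_u$ changes the result by at most $C\delta(1+g_u+r_u^2)$. The remaining difference is $\beta d_u+\alpha(y^2-2r_uy)$, where

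$$y=\mu(\bar g_u)-\mu(g_u)=\mu'(g_u)d_u+O(|d_u|^{1+\nu}).$$

The last assertion follows from $C\rho^\nu\le1/L$. ∎

The next lemma is the reflection argument. The candidate need not be close to the truth.

**Lemma 2** *Let $g$ solve (3) for any $\vartheta\in\mathcal P$, with $g_t\ge1/K$ measurable with respect to $\mathcal G_t$. Let $x\ge\log L$. On $\{|q_t|\ge e^{-x}\}$, the following has conditional probability at least $\exp(-C\sqrt x)$ given $\mathcal G_t$: for some $v\in[t,t+C\sqrt x]$,*

$$|r_v|>V\sqrt{g_v},\qquad \max_{t\le u\le v}g_u\le(CV)^{C\sqrt x}g_t,\qquad \prod_{u=t}^{v-1}(2+|r_u|)\le(CV)^{C\sqrt x}e^xg_t .$$

**Proof.** Let $\kappa=K\sqrt{K_1}$ and suppose that $|\varepsilon_u|\in[\kappa,2\kappa]$. Then $h_{u+1}$ does not depend on the sign of $\varepsilon_u$, and

$$2h_u\le h_{u+1}\le Ch_u,\qquad \min(\alpha,\alpha_0)e_u^2\ge K_1 .$$

The two signs give the fitted values

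$$g_{u+1}^\pm=\omega+\beta g_u+\alpha(\pm|e_u|-q_u)^2.$$

These differ by $4\alpha|e_uq_u|$, and the larger is at least $K_1$. By (7), the two values of $q_{u+1}$ differ by at least $2\alpha|e_uq_u|/K$. So for at least one sign,

$$|q_{u+1}|\ge c\sqrt{h_u}\,|q_u|. \tag{8}$$

Call step $u$ *good* if $|\varepsilon_u|\in[\kappa,2\kappa]$ and (8) holds. The error density is bounded below on $\{\kappa\le|\varepsilon|\le2\kappa\}$, so a step is good with conditional probability at least $c$.

Take good steps until the first $v\ge t$ at which $|q_v|\ge AV^2\sqrt{h_v}$, where $A$ is a large constant. Then require $|\varepsilon_v|\le1$. This gives $|r_v|\ge|q_v|/2$. By (6), if $A$ is large enough,

$$V^2g_v\le CV^2(h_v+|q_v|)<q_v^2/4 .$$

Hence $|r_v|>V\sqrt{g_v}$.

Let $j=v-t$. If $j=0$ we are done. Otherwise (8) gives

$$e^{-x}c^{\,j-1}\prod_{u=t}^{v-2}\sqrt{h_u}\le|q_{v-1}|<AV^2\sqrt{h_{v-1}}. \tag{9}$$

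We have $h_{t+i}\ge2^i/K$, and $h_{v-1}\le Ch_{v-2}$ when $j\ge2$. So (9) implies $c^j2^{(j-2)(j-3)/4}\le CV^2e^x$. Thus $j\le C\sqrt x$, and the whole sequence of steps has conditional probability at least $\exp(-C\sqrt x)$.

For $t\le u<v$ we have $2+|r_u|\le CV^2\sqrt{h_u}$. Also, (6) and $|q_t|<AV^2\sqrt{h_t}$ give $h_t\le CV^4g_t$. Hence $h_u\le C^{j+1}V^4g_t$, and (3) gives $g_u\le C^{j+1}V^8g_t$, for $t\le u\le v$. Finally, by (9),

$$\prod_{u=t}^{v-1}(2+|r_u|)\le(CV^2)^j\prod_{u=t}^{v-1}\sqrt{h_u}\le(CV^2)^{j+1}e^xh_{v-1}.$$

These bounds prove the lemma. ∎

For a fixed candidate define

$$B(\vartheta)=\Pr(\text{some run of }\vartheta\text{ breaks down at }0),\qquad S(\vartheta)=\Pr(\vartheta\text{ covers }0).$$

Let $\vartheta^*\in\mathcal N$ be $\delta$-close to $\vartheta_0$.

**Lemma 3** *(a) $B(\vartheta^*)\le n^{-2}$. (b) $S(\vartheta^*)\to1$.*

**Proof.** (a) The main task is to show that a stable run of $\vartheta^*$ has found the true variance, whatever its initial value. Fix a starting date $t_0\in[-2\ell,-\ell]$ and an initial value. The run is then adapted to $(\mathcal G_u)$. Write $d_u=g_u-h_u$. Call $u$ *loose* if $g_u\le U$ and $|d_u|>\rho/2$, and call $v$ a *violation* if $|r_v|>V\sqrt{g_v}$.

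We claim that a loose date is followed by a violation within $C\sqrt{\log L}$ steps with conditional probability at least $\exp(-C\sqrt{\log L})$. If $|q_u|\ge\rho$, this is Lemma 2. Otherwise $h_u\le CU$ by (6). For $|\varepsilon_u|\in[\kappa,2\kappa]$ we then have $g_{u+1}\le CU$, $h_{u+1}\ge K_1$ and

$$d_{u+1}=\beta_0d_u+\alpha_0q_u^2-2\alpha_0e_uq_u+O(\delta U).$$

For one sign of $e_u$ this gives $|d_{u+1}|\ge c\rho$. By (7) and $\delta$-closeness, $|q_{u+1}|\ge c\rho$. Lemma 2 at date $u+1$ proves the claim.

Apply the claim at successive loose dates, spaced at least $C\sqrt{\log L}+1$ apart. The probability that at least $L^2$ loose dates precede $-L^{5/2}$ while no violation precedes $0$ is at most $\exp(-L^{3/2})$. There are only $n^{O(1)}$ runs. So, outside an event of probability $n^{-2}$, every run that is stable at $0$ has fewer than $L^2$ loose dates before $-L^{5/2}$, and $|\varepsilon_u|\le L^{3/2}$ for $0\le u\le L$. We work on the complementary event and fix such a run.

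Let

$$Q_v=\sum_{i=t_0}^{v-1}\Big(\log\lambda_i+\frac1{2L}\Big),\qquad M_u=\max_{u\le v\le0}Q_v .$$

Then $M_{t_0}\ge0$, and stability gives $M_0=Q_0\le-L^3/3$. The sequence $M_u$ drops only after dates at which $M_u=Q_u$. Each drop is at most $\log L$, because $\lambda_u\ge1/L$. So there are at least $L^3/(3\log L)$ dates with $M_u=Q_u$. One of them precedes $-L^{5/2}$ and is not loose. For this $u$,

$$\prod_{i=u}^{v-1}\lambda_i\le e^{-(v-u)/(2L)}\qquad(u\le v\le0).$$

Apply Lemma 1 with $\bar g=h$. Use this product bound for the initial error, and the product bound in Definition 1 for the terms $C\delta V^2g_i$. By induction,

$$|d_v|\le\tfrac12\rho\,e^{-(v-u)/(2L)}+\delta U^3\le\rho\qquad(u\le v\le0).$$

In particular $|d_0|\le2\delta U^3$.

Suppose the run breaks down at $0$, and take the first $v$ satisfying (4). There is no violation in $[0,v)$, so Lemma 1 gives, again by induction,

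$$|d_v|\le\frac{C^{L^{3/5}}}{\delta W^2}\big(2\delta U^3+CL\delta V^2W\big)=W^{-1+o(1)} .$$

Hence $|r_v|\le L^{3/2}\sqrt{h_v}+o(1)<V\sqrt{g_v}$. This contradicts (4).

(b) By Condition 3 and monotone convergence, there are $\rho_0,c_0>0$ such that

$$\Lambda_u=|\beta_0-2\alpha_0\mu_0'(h_u)e_u|+\rho_0(1+|e_u|)\quad\text{satisfies}\quad E\log\Lambda_0<-2c_0.$$

The sequence $\log\Lambda_u$ is geometrically mixing and has all moments. So the $p$th absolute moment of its centred sums of length $j$ is at most $C_pj^{p/2}$, for every $p>2$ (Yokoyama, 1980). By Markov's inequality and a sum over $j$, the variable

$$R_u=\sup_{j\ge0}\sum_{i=u}^{u+j-1}(\log\Lambda_i+c_0)$$

satisfies $\Pr(R_u>y)\le C_py^{1-p/2}$. Thus, with probability tending to one,

$$R_u\le\sqrt L,\qquad h_u\le U/2,\qquad|\varepsilon_u|\le L^{3/2}\qquad(-2\ell\le u\le0).$$

On this event, start a run of $\vartheta^*$ at the grid point nearest to $h_{-2\ell}$. Lemma 1, with the true path as the base solution, gives $|g_u-h_u|\le\delta U^3$ for $-2\ell\le u\le0$. The function $\mu^*-\mu_0$ is bounded by $\delta$ on $[0,2W]$ and has a $\nu$-Hölder derivative. That derivative is therefore $O(\delta^{\nu/(1+\nu)})$ on $[0,W]$. Consequently $\lambda_u\le\Lambda_u$ along the run, and the run is stable at $0$. ∎

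The data used at different test dates are separated by at least $\ell$ periods. So is the final segment, which begins at $n+1-2\ell$. By geometric $\beta$-mixing, the joint law of these $N+1$ blocks is within $Cne^{-c\ell}=o(1)$ in total variation of the product of their marginal laws (Yu, 1994). We may therefore treat the blocks as independent.

A candidate with $B(\vartheta)>(\log|\mathcal N|+L)/N$ survives all the tests with probability at most $1/(n|\mathcal N|)$. By Lemma 3(a), $\vartheta^*$ survives with probability tending to one. By (2), Hoeffding's inequality and a union bound, the fraction of test dates covered is within $o(1)$ of $S(\vartheta)$, uniformly over $\mathcal N$, with probability tending to one. Hence there is a deterministic sequence $\gamma_n\to0$ such that, with probability tending to one, $\tilde\vartheta$ satisfies

$$B(\vartheta)\le CWm\ell/n,\qquad S(\vartheta)\ge1-\gamma_n. \tag{10}$$

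Call $t$ *regular* for $\vartheta$ if $\vartheta$ covers $t$ and the fitted run for $t$ has $|q_u|\le\Delta$ for $t-\ell\le u\le t$. This event belongs to $\mathcal G_t$.

**Lemma 4** *Fix $h_*<x_0<x_1$. Let $\vartheta\in\mathcal P$ satisfy (10), and put $a=\alpha/\alpha_0$. There is a number $b$, with $|b|\le C$, such that:*

*(i) $|\beta-\beta_0|+|\omega-a\omega_0-(1-\beta)b|\le C\Delta$;*

*(ii) $\sup_{x_0\le x\le x_1}|\mu(ax+b)-\mu_0(x)|\le C(\Delta+\tau^s)$;*

*(iii) a given date is covered but not regular with probability at most $(\ell+1)\tau$, and $|g_t-ah_t-b|\le\Delta W$ at every regular date $t$.*

**Proof.** For $i=0,1,2$, let $E_i\in\mathcal G_i$ be the event that some run is stable at $0$, has $|q_i|>\Delta$, and has $|q_j|\le\Delta$ and $|\varepsilon_j|\le L$ for $0\le j<i$. On $E_i$ select the first such run in a fixed enumeration. By (6), its values $g_0,\dots,g_i$ and its residuals $r_j$, $0\le j<i$, are at most $W^{o(1)}$ in absolute value.

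Apply Lemma 2 at date $i$ with $e^{-x}=\Delta$, noting that $x\le sL$. With conditional probability at least $\exp(-C\sqrt L)$, a violation occurs by date $2+C\sqrt L$. Until then the levels are at most $W^{o(1)}$, and the product in (4) is at most $W^{o(1)}/\Delta\le1/(\delta W^2)$. This is a breakdown at $0$. Therefore, by (10),

$$\Pr(E_0\cup E_1\cup E_2)\le3e^{C\sqrt L}B(\vartheta)\le\tau. \tag{11}$$

The event that $\vartheta$ covers $0$ and $\omega_0+\beta_0h_0<x_0$ has probability at least $c$. So we can fix a past in this event, given which the probability in (11) is at most $C\tau$. For this past the fitted run has $|q_0|\le\Delta$, so $g_0\le C$. The conditional density of $(e_0,e_1)$ is bounded above and below on any fixed bounded set. Define

$$b=\omega+\beta g_0-a(\omega_0+\beta_0h_0),\qquad D(x)=\mu(ax+b)-\mu_0(x).$$

For bounded $e_0$, equation (3) gives

$$g_1=ah_1+b+O(\Delta),\qquad q_1=D(h_1)+O(\Delta).$$

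Fix a large constant $x_2\ge x_1$. The conditional density of $h_1$ is bounded below on $[x_0,x_2]$. It follows that $|D|\le C\Delta$ on $[x_0,x_2]$, outside a set $Z$ of Lebesgue measure at most $C\tau$.

To prove (ii), take any subinterval of length $C'\tau$, with $C'$ so large that $Z$ occupies at most half of it. There $D$ is within $C\tau^s$ of a Taylor polynomial of degree $j_s$. The Remez inequality says that a polynomial of this degree bounded by $M$ on half the measure of an interval is bounded by $CM$ on all of it. This proves (ii).

To prove (i), put

$$\psi(x)=\omega-a\omega_0-(1-\beta)b+a(\beta-\beta_0)x.$$

For every solution of (3), the quantity $f_u=g_u-ah_u-b$ satisfies

$$f_{u+1}=\beta f_u+\psi(h_u)+\alpha(q_u^2-2e_uq_u). \tag{12}$$

Choose a constant $y$ with $ay+b\ge K_1$ and $y\ge\omega_0+\beta_0(x_0+3)+1$, and take $x_2\ge y+1$. Consider the two events on which $h_2\in[y,y+1]$ and, respectively, $h_1\in[x_0,x_0+1]$ or $h_1\in[x_0+2,x_0+3]$. Each has conditional probability at least $c$. On both, $e_1$ is bounded away from zero, so the part on which $h_2\in Z$ has probability $O(\tau)$.

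Since $\tau\to0$, each event contains an outcome with $|q_1|,|q_2|\le\Delta$ and $h_2\notin Z$. For such an outcome, $|\mu(g_2)-\mu(ah_2+b)|\le C\Delta$, so $|f_2|\le C\Delta$ by (7). As $|f_1|\le C\Delta$, (12) gives $|\psi(h_1)|\le C\Delta$. The affine function $\psi$ is thus $O(\Delta)$ at two bounded points at least one unit apart. This proves (i).

For (iii), a run started at $t-2\ell$ and stable at $t$ is stable at every $u\in[t-\ell,t]$. The probability bound follows from (11) and stationarity. At a regular date, $h_u\le CU$ for $t-\ell\le u\le t$, and $|e_u|\le CV\sqrt U$ for $t-\ell\le u<t$. Iterating (12) and using (i), we obtain $|f_t|\le CU\beta^\ell+C\Delta VU\le\Delta W$. ∎

**Proof.** [Theorem 2] Here $\tau=1/W$ and $\Delta=n^{-s}W^{3s+3}$. Condition on the test blocks, and suppose that $\tilde\vartheta$ satisfies (10). The date $n+1$ is regular with probability at least $1-\gamma_n-(\ell+1)/W\to1$, and then the forecast error is at most $\Delta$. Lemma 4(i) gives $|\tilde\beta-\beta_0|\le C\Delta$.

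For uniformity, note that the constants above depend on the true function only through $K$, $s$ and the majorant $\Lambda_u$ in Lemma 3(b). The same majorant serves for all of $\mathcal P_\eta$ when $\eta\le\rho_0/(8K)$. ∎

**Proof.** [Corollary 1] By Theorem 2 and stationarity, $\mu_0(h_t)$ is a limit in probability of functions of $X_{t-1},X_{t-2},\dots$. So $e_t=X_t-\mu_0(h_t)$ is a function of $X_t,X_{t-1},\dots$. It remains to note that $h_t=\sum_{j\ge0}\beta_0^j(\omega_0+\alpha_0e_{t-1-j}^2)$ and that $\varepsilon_t$ is independent of $\mathcal G_t$. ∎

**Proof.** [Theorem 1] Now $\Delta=n^{-sk+o(1)}$ and $\tau=n^{k-1+o(1)}$. Both are $O(n^{-1/2-c})$, because $1/(2s)<k<1/2$. Condition on the test blocks, and suppose that (10) holds. Take $a,b$ from Lemma 4, applied to an interval whose interior contains $I$. Part (i) gives $ah_*+b=\tilde\omega/(1-\tilde\beta)+O(\Delta)$. Hence $c\le(ah+b)/h\le C$ for all $h\ge h_*$.

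Let $J_t$ indicate that $t$ is regular. It is $\mathcal G_t$-measurable, and $EJ_t\to1$ uniformly in $t$. Every summand in the normal equations of either regression is at most $W$ in absolute value. The expected number of covered dates that are not regular is at most $n(\ell+1)\tau=O(n^{1/2-c})$. So deleting these dates changes the sums by $o_p(\sqrt n)$.

With probability tending to one, $|\varepsilon_t|\le L^{3/2}$ for all $t\le n$. The truncation of $r_t^2$ is then inactive at regular dates. By Lemma 4(iii), replacing $(g_t,r_t^2)$ by $(ah_t+b,e_t^2)$ at those dates changes the sums by $O_p(n\Delta W^C)=o_p(\sqrt n)$. For the second regression this uses $\check\phi=O_p(1)$, which is shown below.

Reparametrize by $\zeta=(\phi_1+\phi_2b,\ \phi_2a-1)^\top$, so that $\phi_1+\phi_2(ah_t+b)=h_t(1+z_t^\top\zeta)$. The normal equations become

$$\sum_{t=n_1+1}^nJ_tw_tz_t\big(\varepsilon_t^2-1-z_t^\top\zeta\big)=o_p(\sqrt n)(1+|\zeta|), \tag{13}$$

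where $w_t$ is the regression weight multiplied by $h_t^2$. The vectors $z_t$ are bounded, and $n^{-1}\sum J_tz_tz_t^\top\to\Sigma$ in probability.

In the first regression, $w_t=h_t^2/(ah_t+b)^2$ is $\mathcal G_t$-measurable and bounded above and below. The martingale term in (13) is $O_p(\sqrt n)$, so the solution satisfies $\check\zeta=O_p(n^{-1/2})$. In the second regression, uniformly in $t$,

$$w_t=(1+z_t^\top\check\zeta)^{-2}=1-2z_t^\top\check\zeta+O(|\check\zeta|^2).$$

The last two terms contribute $O_p(1)$ to $\sum J_tw_tz_t(\varepsilon_t^2-1)$. Replacing $J_t$ by one and restoring the first $n_1$ dates changes this sum by $o_p(\sqrt n)$. Therefore $\hat\zeta=\xi_n+o_p(n^{-1/2})$.

By (5) and Lemma 4(i)–(ii), up to $o_p(n^{-1/2})$ and uniformly in $x\in I$,

$$\hat\mu(x)=\mu_0\Big(\frac{x-\hat\zeta_1}{1+\hat\zeta_2}\Big),\qquad \hat\omega=(1+\hat\zeta_2)\omega_0+(1-\beta_0)\hat\zeta_1,\qquad \hat\alpha=(1+\hat\zeta_2)\alpha_0,\qquad \hat\beta=\beta_0 .$$

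A Taylor expansion gives the stated formulas.

For efficiency, let the errors be Gaussian and take $\phi=(\zeta_1,1+\zeta_2)$. Under $\vartheta_0^\phi$, the sequence $\bar h_t=(h_t-\zeta_1)/(1+\zeta_2)$ solves (3) for $\vartheta_0$. Given $\bar h_1,X_1,\dots,X_{t-1}$, the variable $X_t$ is normal with mean $\mu_0(\bar h_t)$ and variance $\zeta_1+(1+\zeta_2)\bar h_t$.

The law of $\bar h_1$ is continuous in total variation at $\zeta=0$. Indeed, the series defining the stationary $h_0$ is almost surely continuous in the coefficients, and given $h_0$, the variable $\bar h_1$ is a location-scale transform of $\varepsilon_0^2$. So the log likelihood ratio of $(\bar h_1,X_1,\dots,X_n)$ at $\zeta=w/\sqrt n$, $w\in\mathbb R^2$, is

$$\frac{w^\top}{2\sqrt n}\sum_{t=1}^nz_t(\varepsilon_t^2-1)-\frac14w^\top\Sigma w+o_p(1).$$

This experiment is locally asymptotically normal with information $\Sigma/2$, and $\xi_n$ is its efficient linear statistic. The expansions already proved and the convolution theorem give efficiency, even among estimators that observe $\bar h_1$. ∎

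**Proof.** [Theorem 3] Let $\chi$ be smooth, supported in $(0,1)$ and equal to one on $[1/4,3/4]$.

(a) Fix $y>h_*$ and divide $[y,y+1]$ into $2n$ equal cells. For independent random signs $\sigma_j$, put

$$\mu_\sigma(x)=\mu_0(x)+cn^{-s}\sum_{j=0}^{2n-1}\sigma_j\chi\big(2n(x-y)-j\big).$$

For small $c$ and large $n$, all these functions belong to $\mathcal P_\eta$. The variances $h_t$ do not depend on $\sigma$.

At least $n$ cells contain none of $h_1,\dots,h_n$. On the event $\{\omega_0+\beta_0h_n<y\}$, which has positive probability, the conditional density of $h_{n+1}$ is bounded below on $[y,y+1]$. So, with probability bounded away from zero, $h_{n+1}$ lies in the middle half of an unvisited cell. Given the innovations and the other signs, the sign of that cell does not affect $X_1,\dots,X_n$. It changes $\mu_\sigma(h_{n+1})$ by $2cn^{-s}$. The error is therefore at least $cn^{-s}$ with conditional probability at least one half. Averaging over $\sigma$ proves (a).

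(b) For almost every $x$, $\Pr(|h_0-x|\le w)=O(w)$ as $w\to0$. Fix such an $x$. Let $w=n^{-1/(2s+1)}$ and

$$\mu_n(y)=cw^s\chi\big(\tfrac12+(y-x)/w\big).$$

The smoothness bounds hold for small $c$. Condition 3 holds for large $n$, since $\sup|\mu_n'|\to0$. Also $E\mu_n(h_0)^2\le C/n$.

Generate the data under $\mu_n$, and let $g$ solve (3) for the zero premium with $g_1=h_1$. Then $d_t=g_t-h_t$ satisfies

$$d_{t+1}=\beta_0d_t+\alpha_0\{2e_t\mu_n(h_t)+\mu_n(h_t)^2\}.$$

Since $h_t$ is bounded on the support of $\mu_n$, this gives $Ed_t^2\le C/n$. The Kullback–Leibler divergence between the two laws of $(h_1,X_1,\dots,X_n)$ is at most

$$\sum_{t=1}^nE\Big\{\frac{d_t^2}{2g_th_t}+\frac{\mu_n(h_t)^2}{2g_t}\Big\}\le C.$$

So the two error probabilities of any test between them have a sum bounded away from zero. Since $\mu_n(x)=cn^{-s/(2s+1)}$, part (b) follows. ∎
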